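# Which Social Networks Guarantee an Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a social network game the nodes of a directed graph choose products and benefit from neighbours who make the same choice. Suppose that the nodes of a set $O$, which includes the source nodes, must choose a product, while the others may abstain. We determine the graphs on which a pure equilibrium exists for all weights, thresholds and product sets.

A Nash equilibrium is guaranteed if and only if no cycle is reached from $O$ by three disjoint paths. This condition can be tested in polynomial time. A strong equilibrium is guaranteed if and only if the graph avoids a second configuration, which we call a ring. When the respective condition holds, an equilibrium can be computed in polynomial time. Both existence results extend to all payoffs with the join the crowd property, provided that a node outside $O$ never prefers a product that none of its neighbours holds to abstaining.

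## 1 Introduction

Consumers who choose between competing products often care about what their friends use. Apt and Markakis [1] modelled this by a weighted directed graph with thresholds. Two classes of strategic games were built on their model. In the games of Simon and Apt [12] a player may abstain, and in those of Apt and Simon [2] he must select a product. Both classes have the ***join the crowd*** property: a player is never hurt when someone else adopts his product.

In neither class does a pure Nash equilibrium have to exist, and in both deciding its existence is NP-complete. Research has therefore concentrated on special cases. When abstention is allowed, equilibria exist on acyclic graphs, on graphs without source nodes, and when two products suffice to serve all source nodes [12]. When it is not allowed, they exist for two products [11], but can fail to exist on a simple cycle [2]. For the closely related coordination games, Apt, Simon and Wojtczak [3, 4] obtained Nash and strong equilibria on acyclic graphs and, under restrictions on weights and bonuses, on simple cycles and open chains of cycles.

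These results leave open which graphs guarantee an equilibrium. We answer this question for Nash and for strong equilibria, in both classes of social network games. To treat the classes together we let a set $O$ of players be obliged to choose.

The basic counterexample in [2, 12] is a triangle fed by three source nodes. We prove that it is essentially the only one. Every game on a given graph has a Nash equilibrium unless the graph contains a *wheel*, that is, a cycle reached from $O$ by three disjoint paths. For strong equilibria the only obstruction is a *ring*, which consists of three self-supporting groups of players that overlap cyclically.

The main work lies in the existence proofs, and they give more than these characterizations. They apply to arbitrary monotone payoffs. They also need to exclude only those wheels and rings that involve three different products. For instance, a game with obligatory product selection has a Nash equilibrium unless three players with different favourite products reach a common cycle by disjoint paths.

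Results of a similar form are known for other games. Milchtaich [10] relates network topology to the existence of equilibria in weighted congestion games. In coalition formation on an undirected graph, a stable outcome is guaranteed exactly on forests; see Demange [5] and Igarashi and Elkind [7]. We borrow from [5] the idea of working from the leaves inwards, although the graphs without a wheel can be far from forests. The name 'wheel' alludes to the dispute wheels of Griffin, Shepherd and Wilfong [6].

## 2 Preliminaries

### 2.1 Strategic games

In a strategic game each player $i$ has a finite non-empty set $S_i$ of strategies and a payoff function $p_i$ defined on joint strategies. A joint strategy is a ***Nash equilibrium*** if no player gains by changing his strategy alone. It is a ***strong equilibrium*** if no non-empty group of players can change their strategies so that each of them strictly gains. All equilibria in this paper are pure.

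An ***improvement path*** is a maximal sequence of profitable unilateral deviations. A game is ***weakly acyclic*** if a finite improvement path starts at every joint strategy.

### 2.2 Graphs

Throughout, $G=(V,E)$ is a directed graph with $n\ge 1$ nodes and no self-loops. The ***neighbours*** of $i$ form the set $N(i)=\{j\mid (j,i)\in E\}$. A ***source node*** has no neighbours. Paths and cycles are directed and simple, and we identify them with their sets of nodes. A path may consist of one node. 'Disjoint' means node-disjoint.

The terms ***connected***, ***cut node*** and ***block*** refer to the underlying undirected graph. A block stays connected after the removal of any node. If $G$ is strongly connected and $n\geq 2$, then each block induces a strongly connected graph with at least two nodes. If such a graph has a cut node, then it has an ***end block***, that is, a block with exactly one cut node.

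### 2.3 Social network games

Fix a set $O\subseteq V$ that contains all source nodes. A ***social network game on $(G,O)$*** is specified by

- weights $w_{ji}\in[0,1]$ on the edges, with $\sum_{j\in N(i)}w_{ji}\le 1$,
- a finite non-empty set $P(i)$ of products for each node $i$,
- thresholds $\theta(i,t)\in(0,1]$ for $t\in P(i)$.

The strategies of $i$ are the products in $P(i)$ and, if $i\notin O$, the strategy $t_0$ of abstaining, which yields $0$. The source nodes have a constant payoff. Any other node $i$ that holds the product $t$ in the joint strategy $s$ receives
$$\sum_{j\in N(i),\ s_j=t} w_{ji}-\theta(i,t).$$

For $O=V$ these are the games of [2]. When $O$ is the set of source nodes they are the games of [12], with the strictly dominated strategy $t_0$ of the source nodes removed.

Our inductions need a larger class. In a ***join the crowd game on $G$*** each $S_i$ consists of products and possibly $t_0$, and
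$$p_i(s)=f_i\big(s_i,\,s^{-1}(s_i)\big).$$
Here $s^{-1}(t)$ is the set of nodes that hold $t$. The value $f_i(t,A)$ depends on $A$ only through $A\cap N(i)$ and is weakly increasing in $A$. For $t=t_0$ it does not depend on $A$. We put $f_i(t,A)=-\infty$ for $t\notin S_i$. In algorithmic statements we assume that the sets $S_i$ are listed and that the functions $f_i$ have rational values computable in polynomial time.

For each node we fix a ***favourite*** $d_i\in S_i$ that maximizes $f_i(t,\emptyset)$. Ties may be resolved in any way. If $d_i$ is a product $t$, we call $i$ a ***seed***, or a ***$t$-seed***. A join the crowd game is ***on $(G,O)$*** if all its seeds lie in $O$. Every social network game on $(G,O)$ is of this kind.

By subtracting a constant we normalize $f_i(d_i,\emptyset)=0$. This gives the following property, which we use without further mention.

> We have $f_i(d_i,A)\ge0$ for all $A$. If $f_i(t,A)>0$, then $t$ is a product and $A$ contains a neighbour of $i$.

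We shall pass to ***reduced games*** on fewer nodes. Their payoff functions $g_i$ arise from $f_i$ by enlarging the second argument. In a reduced game each node keeps its favourite whenever possible. Since $g_i(d_i,\emptyset)\ge 0$, the following holds.

> **(R)** If $i$ acquires a new favourite $t$, then $g_i(t,\emptyset)>0$. Normalizing $g_i$ subtracts a non-negative constant.

The indices $k$ of three objects are always taken cyclically over $\{1,2,3\}$.

## 3 Nash equilibria

A ***wheel*** consists of a cycle and three pairwise disjoint paths, the ***spokes***, that end on it. It is an ***$O$-wheel*** if the spokes start in $O$. It is a ***rainbow wheel*** of a game if they start at seeds with three different favourites. The spokes can always be shortened so that they meet the cycle only in their last nodes.

**Theorem 1.** *Every join the crowd game without a rainbow wheel has a Nash equilibrium, and one can be computed in polynomial time.*

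**Theorem 2.** *Let $O$ contain the source nodes of $G$. The following are equivalent.*

1. *$G$ has no $O$-wheel.*
2. *Every join the crowd game on $(G,O)$ has a Nash equilibrium.*
3. *Every social network game on $(G,O)$ with at most three products has a Nash equilibrium.*

*These conditions can be tested in polynomial time.*

**Example 3.** Take a tree with the node set $O$. Replace each edge $\{x,y\}$ by an arbitrary strongly connected graph that consists of $x$, $y$ and new nodes. Every cycle lies in one of these pieces, and every path from $O$ to that piece contains $x$ or $y$. So there is no $O$-wheel. Thus the graphs of Theorem 2 can be strongly connected, contain any given subgraph, and have any number of obliged players. $\Box$

### 3.1 Graphs with a wheel

We first transfer the counterexamples of [2] to an arbitrary wheel.

**Example 4.** Take an $O$-wheel with the cycle $C$. Shorten the spokes so that each meets $C$ only in its last node and meets $O$ only in its first node. Let $v_1,v_2,v_3$ be the last nodes, in their order on $C$. We use three products $a_1,a_2,a_3$.

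- The edges of $C$ have weight $0.4$, the edges of the spokes have weight $0.3$, and all other edges have weight $0$.
- The node $v_k$ has the products $a_{k-1}$ and $a_k$. The other nodes of its spoke have only $a_k$. The other nodes of $C$ have all three products. The remaining nodes have only $a_1$.
- All thresholds equal $0.2$, except that $\theta(v_k,a_k)=0.1$ if the spoke consists of $v_k$ alone.

Consider a Nash equilibrium. The nodes that precede $v_k$ on its spoke hold $a_k$. So $v_k$ holds $a_{k-1}$ if its predecessor on $C$ does, and holds $a_k$ otherwise. Every other node of $C$ copies its predecessor. Hence $v_{k+1}$ holds $a_{k+1}$ if and only if $v_k$ does not hold $a_k$. This cannot be true for all three values of $k$, so there is no Nash equilibrium. By continuity, the zero weights can be replaced by small positive ones. $\Box$

### 3.2 Graphs without a wheel

A non-empty set $D\subseteq V$ is ***controlled*** by a node $x\notin D$ if $D$ contains no seed and all neighbours of its nodes lie in $D\cup\{x\}$. The graph $G/D$ is then obtained by deleting $D$ and adding an edge $(x,j)$ for each $j\notin D\cup\{x\}$ that has a neighbour in $D$.

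**Lemma 5.** *Suppose that every node is reachable from a seed and that $D$ is controlled by $x$. Then every node of $G/D$ is reachable from a seed, and $G/D$ has a rainbow wheel if and only if $G$ has one.*

*Proof.* A path can enter $D$ only from $x$. This gives the first claim. It also shows that every node of $D$ is reachable from $x$ within $D\cup\{x\}$. So each new edge can be replaced by a path through $D$. As at most one spoke contains $x$, this turns a rainbow wheel of $G/D$ into one of $G$.

Conversely, take a rainbow wheel of $G$. A spoke that meets $D$ contains $x$, so two spokes avoid $D\cup\{x\}$. Hence the cycle has two nodes outside this set. On the cycle and on the third spoke, the nodes of $D$, if there are any, form a segment that directly follows $x$. Deleting these segments gives a rainbow wheel of $G/D$. $\Box$

For each product $t$ that is a favourite, add an auxiliary node with edges to all $t$-seeds. Let $\Sigma$ be the set of auxiliary nodes. Call $Y\subseteq V$ ***narrow*** if there are no three disjoint paths from $\Sigma$ to $Y$. So there is no rainbow wheel exactly when all cycles are narrow.

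For $Z\subseteq V\cup\Sigma$, let $\partial Z$ consist of the nodes of $Z$ that lie in $\Sigma$ or have a neighbour outside $Z$ in the extended graph. By Menger's theorem, $Y$ is narrow if and only if $Y\subseteq Z$ for some $Z$ with $|\partial Z|\le2$. Indeed, every path from $\Sigma$ to $Z$ meets $\partial Z$. Conversely, given a separating set of at most two nodes, let $Z$ consist of these nodes and all nodes that they cut off from $\Sigma$.

**Lemma 6.** *Suppose that every node is reachable from a seed and that there is no controlled set. Suppose also that (a) $G$ is strongly connected and $|\Sigma|\ge2$, or (b) different seeds have different favourites. Then the union of two narrow sets with at least two common nodes is narrow.*

*Proof.* Enclose the two sets in $Z$ and $Z'$ with $|\partial Z|,|\partial Z'|\le2$, and let $I=Z\cap Z'$. Comparing the contributions of each node gives
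$$|\partial(Z\cup Z')|+|\partial I|\le|\partial Z|+|\partial Z'|.$$
So it suffices to show that $|\partial I|\ge2$. By reachability, $\partial I\neq\emptyset$. Suppose that $\partial I=\{y\}$.

If $y\in V$, then $y$ controls $I\setminus\{y\}$. So $y\in\Sigma$, and $I$ contains all neighbours of its nodes. In case (a) this yields $V\subseteq I$ and then $\Sigma\subseteq\partial I$, a contradiction. In case (b) the node $y$ has an edge to just one seed $x$. This seed controls $(I\cap V)\setminus\{x\}$, again a contradiction. $\Box$

**Lemma 7.** *Suppose that $G$ is strongly connected and has no controlled set and no rainbow wheel, and that $|\Sigma|\ge3$. Then $G$ has an end block $B$, with the cut node $x$, such that all seeds in $B\setminus\{x\}$ have the same favourite.*

*Proof.* We first show that every block $B$ is narrow. Let $Y\subseteq B$ be a maximal narrow strongly connected set with at least two nodes. It exists because $B$ contains a cycle.

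No path in $B$ joins two different nodes of $Y$ and has a non-empty interior disjoint from $Y$. Indeed, such a path can be closed to a cycle within $Y$, and by Lemma 6 this cycle could be added to $Y$.

Suppose that $v\in B\setminus Y$. Take in $B$ a path from $Y$ to $v$ and a path from $v$ to $Y$, each meeting $Y$ only once. By the previous paragraph they meet $Y$ in the same node $y(v)$, however they are chosen. So adjacent nodes of $B\setminus Y$ have the same value of $y(\cdot)$, and $v$ is adjacent to no node of $Y$ other than $y(v)$. Hence the removal of $y(v)$ disconnects $v$ from the rest of $Y$ in $B$. This is impossible in a block, so $Y=B$.

The set $V$ is not narrow, since $|\Sigma|\geq3$. So $G$ has more than one block. Take an end block $B$ with the cut node $x$, and let $X=B\setminus\{x\}$. Choose $Z\supseteq B$ with $|\partial Z|\le2$.

For each seed in $X$, the set $\partial Z$ contains that seed or its auxiliary node. So if two seeds in $X$ have different favourites, then $\partial Z\subseteq X\cup\Sigma$. Every node of $V\setminus X$ reaches $x\in Z$ within $V\setminus X$, so then $V\subseteq Z$. This makes $V$ narrow, a contradiction. $\Box$

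### 3.3 Constructing a Nash equilibrium

A product that sustains itself on a cycle could act as an additional seed. To prevent this we construct equilibria of a special form. A joint strategy is ***grounded*** if, for each product $t$, the holders of $t$ can be listed so that each holder $i$ is a $t$-seed or satisfies $f_i(t,A)>0$, where $A$ is the set of nodes listed before $i$. Every holder of $t$ is then reachable from a $t$-seed through holders of $t$.

For $W\subseteq V$, let $\mathrm{cl}_t(W)$ be the set obtained from the $t$-seeds in $W$ by repeatedly adding a node $i\in W$ with $f_i(t,A)>0$, where $A$ is the current set. This set is monotone in $W$. The next lemma adapts the argument of [12, Theorem 4].

**Lemma 8.** *If all favourites lie in $\{a,b,t_0\}$, then there is a grounded Nash equilibrium in which no seed abstains.*

*Proof.* We may assume that $a\neq b$. We grow a set $L$, initially empty, and maintain $M=\mathrm{cl}_a(V\setminus L)$. As long as possible we add to $L$ a node $i\notin L$ such that $f_i(b,L)>\max(0,f_i(a,M))$, or such that $i$ is a $b$-seed outside $M$. In both cases
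$$f_i(b,L)\ge\max(0,f_i(a,M)).$$
This inequality persists, since $L$ grows and $M$ shrinks.

At the end let $L$ hold $b$ and let $M$ hold $a$. The remaining nodes are not seeds, and we let them abstain. The nodes of $L$ play best responses by the displayed inequality. The other nodes do so by the stopping condition and the definition of $M$. The construction provides the required lists. $\Box$

*Proof of Theorem 1.* We show by induction on $n$ that a grounded Nash equilibrium exists. By Lemma 8 we may assume that at least three products are favourites. By (R), in the lists of a grounded joint strategy of a reduced game each holder $i$ of $t$ is a $t$-seed of the original game or satisfies $g_i(t,A)>0$.

*Case 1: $G$ is not strongly connected.* Let $H$ be a strongly connected component that no edge leaves. The game restricts to $U=V\setminus H$, where it has a grounded Nash equilibrium $s'$. Define a reduced game on $H$ by
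$$g_i(t,A)=f_i\big(t,\,A\cup s'^{-1}(t)\big).\tag{1}$$

A new $t$-seed has a neighbour that holds $t$ in $s'$. So a spoke that starts at it can be prolonged backwards, through holders of $t$, to an original $t$-seed. The prolongations for different products are disjoint. Hence the reduced game has no rainbow wheel, and so it has a grounded Nash equilibrium. Together with $s'$ this forms a Nash equilibrium. Listing the nodes of $U$ first shows that it is grounded.

*Case 2: $G$ is strongly connected and a set $D$ is controlled by $x$.* Starting from $A=\{x\}$, repeatedly add to $A$ a node $i\in D$ with $f_i(t,A)>0$. Let $D_t$ be the set of added nodes. Define a reduced game on $G/D$ by
$$g_j(t,A)=\begin{cases}f_j(t,A\cup D_t)&\text{if } j\ne x\text{ and }x\in A,\\ f_j(t,A)&\text{otherwise.}\end{cases}$$
The favourites do not change. By Lemma 5 and induction the reduced game has a grounded Nash equilibrium. Let $c$ be the strategy of $x$ in it. Extend it by letting $D_c$ hold $c$ and letting the rest of $D$ abstain.

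The neighbours of the nodes of $D$ hold only $c$ or $t_0$, so these nodes play best responses. For $x$ the payoff from $c$ is at least that in the reduced game, and the payoffs from the other strategies are unchanged. For the remaining nodes all payoffs are unchanged. So we have a Nash equilibrium. Listing $D_c$ directly after $x$ shows that it is grounded.

*Case 3: $G$ is strongly connected and has no controlled set.* Take $B$ and $x$ from Lemma 7, and put $X=B\setminus\{x\}$. Let $a$ be the favourite of the seeds in $X$, and let $M=\mathrm{cl}_a(X)$. Define a reduced game on $V\setminus X$ by
$$g_x(a,A)=f_x(a,A\cup M),$$
leaving all other payoffs unchanged.

Only $x$ can acquire a new favourite, namely $a$. In that case it has a neighbour in $M$, and a spoke that starts at $x$ can be prolonged backwards within $M$ to an $a$-seed. So the reduced game has no rainbow wheel. Let $s'$ be a grounded Nash equilibrium of it, and let $c=s'_x$.

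Now consider the game on $B$ in which $x$ has the single strategy $c$. Lemma 8 gives a grounded Nash equilibrium $s''$ of this game. It uses only $a$, $c$ and $t_0$.

- If $c\ne a$, then all holders of $a$ in $s''$ lie in $M$, because $s''$ is grounded.
- If $c=a$, then all nodes of $M$ hold $a$. This follows by induction along the construction of $M$, because no seed abstains.

Combine $s'$ and $s''$. In both cases the payoff of $x$ from $c$ is at least that in the reduced game, and its payoff from any other strategy is at most that in the reduced game. All other nodes are unaffected. So we have a Nash equilibrium.

It is grounded. For a product $t\neq c$ concatenate the two lists. For $t=c$ take first $M$ if $c=a$, then the list from $s'$, and then the remaining holders in $X$ in the order given by $s''$.

Finally, we consider the running time. Each step splits the set of nodes or removes a node, so there are linearly many steps. A reduced payoff is computed from one value of an original payoff function and stored data. A controlled set is found by computing, for each $x$, the nodes of $G-x$ that are not reachable from a seed in $G-x$. The other operations are clearly polynomial. $\Box$

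*Proof of Theorem 2.* In a game on $(G,O)$ every rainbow wheel is an $O$-wheel, so 1 implies 2 by Theorem 1. Clearly 2 implies 3, and 3 implies 1 by Example 4.

To test condition 1, regard the nodes of $O$ as the seeds, with pairwise different favourites. Delete the nodes that are not reachable from $O$. Then replace $G$ by $G/D$ as long as a controlled set $D$ exists. By Lemma 5 this does not change the answer.

By Lemma 6, a cycle of length at least three is now narrow as soon as every three consecutive nodes on it form a narrow set. So a wheel exists if and only if there is a path $u\to v\to z$ such that $\{u,v,z\}$ is not narrow and $z$ reaches $u$ in $G-v$. This takes one flow computation and one reachability test for each triple. $\Box$

## 4 Strong equilibria

A group of players that contains a cycle can launch a product without the help of a seed. This leads to a more general obstruction.

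A ***ring*** is a triple $(A_1,A_2,A_3)$ of sets of nodes such that

- no node lies in all three sets,
- each set $A_k\cap A_{k+1}$ is non-empty,
- within $A_k$, every node of $A_k$ reaches every node of $A_k\cap A_{k+1}$.

A node of $A_k$ is ***initial*** in $A_k$ if it has no neighbour in $A_k$. A ring is an ***$O$-ring*** if the initial nodes of all three sets lie in $O$. It is a ***rainbow ring*** of a game if there are three different products $a_1,a_2,a_3$ such that all initial nodes of $A_k$ are $a_k$-seeds. These products need not occur in the game.

A wheel yields a ring of the same kind: let $A_k$ consist of the $k$th shortened spoke and the arc of the cycle up to the end of the next spoke. Three pairwise intersecting cycles without a common node form a ring with no initial nodes. So the complete directed graph on three nodes has an $\emptyset$-ring but no $\emptyset$-wheel.

**Theorem 9.** *Every join the crowd game without a rainbow ring has a strong equilibrium, and one can be computed in polynomial time.*

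**Theorem 10.** *Let $O$ contain the source nodes of $G$. The following are equivalent.*

1. *$G$ has no $O$-ring.*
2. *Every join the crowd game on $(G,O)$ has a strong equilibrium.*
3. *Every social network game on $(G,O)$ has a strong equilibrium.*

### 4.1 Graphs with a ring

**Example 11.** Take an $O$-ring. No source node lies in two of its sets, because each node of $A_k\cap A_{k+1}$ is reachable from the disjoint non-empty set $A_{k-1}\cap A_k$.

Give all edges the weight $\delta=1/n$. A source node in $A_k$ has the single product $a_k$. Every other node $i$ has a private product with the threshold $\delta$, and the products $a_k$ for which $i\in A_k$. Its *outside option* is the private product if $i\in O$, and $t_0$ otherwise.

For $i\in A_k$ let $m=|N(i)\cap A_k|$. Let $e=2/3$ if $i\in A_{k+1}$, and $e=1/3$ otherwise. Put
$$\theta(i,a_k)=\begin{cases}\delta(m+1-e)&\text{if } i\in O,\\ \delta(m-e)&\text{if } i\notin O.\end{cases}$$
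These thresholds lie in $(0,1]$, since $m\ge1$ for $i\notin O$. For a non-source node $i\in A_k$, the product $a_k$ beats the outside option by $\delta e$ if all neighbours of $i$ in $A_k$ hold $a_k$. Otherwise it is worse than the outside option.

Consider a strong equilibrium, and call $A_k$ *complete* if all its nodes hold $a_k$. If $A_k$ is complete, then $A_{k+1}$ is not, since the two sets intersect.

If $A_k$ is not complete, then one of its nodes does not hold $a_k$, and neither does any node that it reaches within $A_k$. So no node of $A_k\cap A_{k+1}$ holds $a_k$. Then $A_{k+1}$ is complete, as otherwise its nodes that do not hold $a_{k+1}$ would all gain by adopting it together.

Thus $A_{k+1}$ is complete exactly when $A_k$ is not. This is impossible, so the game has no strong equilibrium. $\Box$

### 4.2 Graphs without a ring

Call a node with at least two neighbours a ***junction***. Call a non-empty set $X$ a ***pendant set*** at $x\notin X$ if

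- all nodes of $X$ are seeds with the same favourite,
- each of them has exactly one neighbour, which lies in $X\cup\{x\}$,
- no node outside $X\cup\{x\}$ has a neighbour in $X$.

We use the following theorem of Kosaraju [9]: *if every three cycles of a directed graph, not necessarily distinct, have a common node, then all its cycles have a common node.*

**Lemma 12.** *Suppose that $G$ is strongly connected, $n\ge2$, every node is a seed or a junction, and there is no rainbow ring. Then one of the following holds.*

- *(A) There is a pendant set.*
- *(B) $G$ is a simple cycle, and at most two products are favourites.*
- *(C) There is a junction, every junction lies on all cycles, and all seeds have the same favourite.*

*Proof.* We establish three claims, each by exhibiting a rainbow ring.

**Claim 1.** *A cycle $Y$ that meets a block $B$ meets every cycle of $B$.*

Suppose that a cycle $C\subseteq B$ avoids $Y$. Let $Z$ be the strongly connected component of $G-Y$ that contains $C$. Some edges enter $Z$ and some leave it. If all of them had the same endpoint in $Z$, the removal of that node would disconnect $B$. So an edge enters $Z$ at a node $u$, and an edge leaves $Z$ at a node $u'\ne u$.

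Extend these edges to a path $Q$ from $Y$ to $u$ and a path $Q'$ from $u'$ to a node $y\in Y$, each meeting $Y$ only once. Since $Z$ is a strongly connected component of $G-Y$, each of these paths meets $Z$ only once, and they have no common node outside $Y$.

Start at the predecessor of $y$ on $Q'$ and walk backwards, always to a neighbour other than $u$. Stop at the first node that lies in $Y\cup Q$, was visited before, or is a seed. The walk can always be continued until then, since a node that is not a seed has two neighbours. Define three sets.

- $A_1=Y\cup Q$.
- $A_3$ consists of $y$ and the visited nodes. If the walk stopped in $Y\cup Q$, we add a path from $y$ to the stopping node within $(Y\cup Q)\setminus\{u\}$.
- $A_2=Z$ if $Z$ meets $A_3$. Otherwise $A_2$ consists of $Z$ and the part of $Q'$ up to its first node in $A_3$.

Then $A_1\cap A_2=\{u\}$, all of $A_1$ reaches $u$, and $u\notin A_3$. The set $A_2$ is strongly connected, or it meets $A_3$ in a single node that all of $A_2$ reaches. The set $A_3$ is strongly connected, or it meets $A_1$ only in $y$, which all of $A_3$ reaches. The only possible initial node is a seed at which the walk stopped. So we have a rainbow ring, which proves the claim.

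We now fix a block $B$ and call some of its nodes *roots*.

If $G$ has a cut node, let $B$ be an end block, and let its cut node $x$ be the only root. Another block contains a cycle $Y_x$ that meets $B$ only in $x$. By Claim 1, all cycles of $B$ contain $x$.

If $G$ has no cut node, let $B=V$, and let the roots be the nodes that lie on all cycles. By Claim 1 any two cycles meet. So any three have a common node, since otherwise they form a rainbow ring. By Kosaraju's theorem a root exists.

In both cases, for a root $v$ the set $B\setminus\{v\}$ induces an acyclic graph, and all neighbours of its nodes lie in $B$. A *$v$-order* lists first $v$ and then $B\setminus\{v\}$ in a topological order.

**Claim 2.** *Let $v$ be a root and let $z$ be the first junction after $v$ in a $v$-order. Then every cycle of $G$ through $v$ contains $z$.*

Suppose that a cycle $Y$ through $v$ avoids $z$. Take two neighbours $q'$ and $q$ of $z$, with $q'$ earlier in the order. Then $q$ lies strictly between $v$ and $z$, so it is a seed.

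Let $A_1$ be a cycle of $B$ through the edge $(q',z)$. It contains $v$, and it avoids $q$ because it follows the order. Let $A_2$ consist of $Y$ and a path from $v$ to $q$ in $B$. Let $A_3=\{q,z\}$. Then $v\in A_1\cap A_2$, $A_2\cap A_3=\{q\}$ and $A_3\cap A_1=\{z\}$. This is a rainbow ring.

**Claim 3.** *Let $v$ be a root, and let $r,q$ be seeds such that $r$ reaches $q$ within $B\setminus\{v\}$. Suppose that a cycle $Y$ through $v$ and a path from $q$ to $v$ in $B$ have only $v$ in common. Then $d_r=d_q$.*

Suppose that $d_r\ne d_q$. Let $A_2$ be the path from $r$ to $q$, and let $A_3$ be the path from $q$ to $v$. Let $A_1=Y$ if $Y$ meets $A_2$. Otherwise let $A_1$ consist of $Y$ and a path from $v$ to $r$ in $B$. By acyclicity $A_2\cap A_3=\{q\}$ and $A_3\cap A_1=\{v\}$, and in the second case $A_1\cap A_2=\{r\}$. This is a rainbow ring.

*Suppose that $G$ has a cut node.* Claim 2, applied to $Y_x$, shows that $B\setminus\{x\}$ contains no junction. So it consists of seeds with one neighbour each. By Claim 3, adjacent ones have the same favourite. As $B\setminus\{x\}$ is connected, (A) holds.

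*Suppose that $G$ has no cut node.* If there is no junction, then $G$ is a simple cycle of seeds. Three different favourites would give a rainbow wheel and hence a rainbow ring, so (B) holds. Assume from now on that there is a junction.

Every junction is a root. Indeed, take a root $v$ and a $v$-order. By Claim 2 the first junction $z$ after $v$ is a root. Every edge lies on a cycle through $v$ and $z$, so rotating the order to start at $z$ gives a $z$-order. Repeating this argument reaches all junctions.

Fix a junction $v$. We show that all seeds other than $v$ have the same favourite. Let $r$ be the node that follows $v$ in a $v$-order. Its only neighbour is $v$, so it is a seed.

Let $q$ be any sink of the acyclic graph $G-v$. Its only outgoing edge is $(q,v)$, so a cycle through another edge into $v$ avoids $q$. Hence $q$ is not a root, and therefore it is a seed. By Claim 3, all seeds that reach $q$ in $G-v$ have the favourite $d_q$.

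Every node of $G-v$ reaches a sink, so it remains to check that $r$ reaches every sink $q$. If there is a junction $z\neq v$, then it lies on a cycle through $r$ and on a cycle through $q$. So in $G-v$ the node $r$ reaches $z$, and $z$ reaches $q$. If there is no such junction, then $G-v$ is connected and acyclic, and each of its nodes has at most one neighbour. So it is a tree directed away from $r$.

If $v$ is the only junction, then $V\setminus\{v\}$ is a pendant set and (A) holds. Otherwise apply the above to a second junction. The seed $r$ differs from both junctions, so all seeds have the favourite $d_r$, and (C) holds. $\Box$

### 4.3 Constructing a strong equilibrium

Say that $(t,K)$ ***blocks*** $s$ if $K$ is a non-empty set disjoint from $s^{-1}(t)$ and
$$f_i\big(t,\,s^{-1}(t)\cup K\big)>p_i(s)\quad\text{for all } i\in K.$$
In a profitable deviation of a group, the members who move to the same strategy form a blocking pair with that strategy, by monotonicity. So $s$ is a strong equilibrium if and only if no pair blocks it. We also note the following.

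> **(K)** If $(t,K)$ blocks $s$ and $i\in K$ plays a best response in $s$, then $i$ has a neighbour in $K$.

*Proof of Theorem 9.* We use induction on $n$, the case $n=1$ being trivial. Cases 1 and 4 adapt arguments for coordination games from [3, 4]; for the case of two products see also [8].

*Case 1: $G$ is not strongly connected.* Take $H$ and $U$ as in the proof of Theorem 1. In the game on $U$, lower $f_i(t,A)$ by $1$ whenever $t\ne d_i$ is a product and $A\cap N(i)=\emptyset$. By induction the modified game has a strong equilibrium $s'$. Its payoffs are non-negative, so every holder of a product $t$ is a $t$-seed or has a neighbour that holds $t$. Positive values were not modified, so $s'$ is also a strong equilibrium of the unmodified game on $U$.

Define the reduced game on $H$ by (1), and suppose that it has a rainbow ring. Add to each $A_k$ the holders of $a_k$ in $s'$ that reach $A_k$ through holders of $a_k$. The three added sets are disjoint, and by (R) all initial nodes of $A_k$ are now original $a_k$-seeds. This gives a rainbow ring of the original game, a contradiction.

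So the reduced game has a strong equilibrium, which we combine with $s'$. Suppose that $(t,K)$ blocks the result. If $K$ meets $U$, then $(t,K\cap U)$ blocks $s'$. Otherwise $(t,K)$ blocks the equilibrium on $H$. Both are impossible.

From now on $G$ is strongly connected.

*Case 2: a node $z$ is not a seed and has a single neighbour $x$.* Let $T=\{t\mid f_z(t,\{x\})>0\}$. Define a reduced game on $G/\{z\}$ by
$$g_j(t,A)=\begin{cases}f_j(t,A\cup\{z\})&\text{if } t\in T\text{ and }x\in A\cup\{j\},\\ f_j(t,A)&\text{otherwise.}\end{cases}$$
Only $x$ can acquire a new favourite, and only if $(z,x)$ is an edge.

Given a rainbow ring of the reduced game, add $z$ to each $A_k$ that contains both $x$ and a node with the neighbour $z$. Then $z$ replaces the new edges within $A_k$, and a new seed $x$ is not initial. Moreover, $z$ lies in an intersection only if $x$ does, and it is then reached through $x$. So we would obtain a rainbow ring of the original game. Hence the reduced game has a strong equilibrium $s'$.

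Extend $s'$ to $s$ by letting $z$ hold $s'_x$ if $s'_x\in T$, and $t_0$ otherwise. This is a best response of $z$, and the payoffs of the other nodes are those given by the functions $g_j$.

Suppose that $(t,K)$ blocks $s$. All payoffs in $s$ are non-negative, so $t$ is a product. If $z\in K$, then $t\in T$, and $x\in K$ by (K). If $z$ holds $t$, then $t\in T$ and $x$ holds $t$. So in all cases $(t,K\setminus\{z\})$ blocks $s'$, a contradiction.

If Case 2 does not apply, then Lemma 12 leaves three possibilities.

*Case 3: there is a pendant set $X$ at $x$, consisting of $a$-seeds.* Each $i\in X$ is reached from $x$ by a unique path. Let $X_a=X$. For $t\ne a$, let $X_t$ consist of those $i\in X$ for which every node $j\neq x$ of this path satisfies $f_j(t,N(j))>0$. Define a reduced game on $V\setminus X$ by
$$g_x(t,A)=f_x(t,A\cup X_t),$$
leaving the payoffs of the other nodes unchanged.

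Only $x$ can acquire a new favourite. In a rainbow ring of the reduced game it is initial in at most one set, and to that set we can add a cycle through $x$ within $X\cup\{x\}$. The result would be a rainbow ring of the original game. So the reduced game has a strong equilibrium $s'$.

Let $c=s'_x$. Extend $s'$ to $s$ by letting $X_c$ hold $c$ and letting the rest of $X$ hold $a$. The nodes of $X$ then play best responses, and the payoff of $x$ is that given by $g_x$.

Suppose that $(t,K)$ blocks $s$. By (K), with each node of $X$ the set $K$ contains the whole path from $x$ to it. So if $x\notin K$, then $K$ avoids $X$ and $(t,K)$ blocks $s'$. If $x\in K$, then
$$X\cap\big(s^{-1}(t)\cup K\big)\subseteq X_t.$$
This is trivial for $t=a$. For $t\neq a$ it holds because no node of $X$ holds $t$ and all members of $K$ obtain positive payoffs. So $(t,K\setminus X)$ blocks $s'$, a contradiction.

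*Case 4: $G$ is a simple cycle of $a$-seeds and $b$-seeds.* Start with $a$ held by all nodes that have it available and $b$ held by the others. While some pair $(b,K)$ blocks, let $K$ switch to $b$. Call the result $s^0$. The payoff of a holder of $b$ never decreases in this process.

No pair $(a,K)$ blocks $s^0$ either. Indeed, consider a member of $K$ that switched first. Just before that switch all of $K\cup(s^0)^{-1}(a)$ held $a$, and this member has strictly gained since. As neither $a$ nor $b$ blocks, all payoffs in $s^0$ are non-negative.

If $s^0$ is not a strong equilibrium, then it is blocked by a pair $(t,K)$ with $t\notin\{a,b\}$. Each member of $K$ obtains a positive payoff and so has its neighbour in $K$. Thus $K=V$. Fix a node $v$, and choose such a product $t$ with the largest value of $f_v(t,V)$. Let all nodes hold $t$ in $s$.

Suppose that $(t',K)$ blocks $s$. Then $f_i(t',K)>p_i(s)>p_i(s^0)$ for all $i\in K$. If $t'\in\{a,b\}$, then the set $K\setminus(s^0)^{-1}(t')$ is non-empty and blocks $s^0$ together with $t'$, which is impossible. Otherwise $K=V$, which contradicts the choice of $t$.

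*Case 5: condition (C) holds, and all seeds are $a$-seeds.* Let $J$ be the set of junctions. Let $M$ be the union of all sets $Y$ such that $f_i(a,Y)\ge0$ for all $i\in Y$. The set $M$ has this property itself and contains all seeds. Let $s^a$ be the joint strategy in which $M$ holds $a$ and the other nodes abstain.

Each node outside $J$ is reached by a unique path that meets $J$ only in its first node. For a product $t\ne a$, let $V_t$ consist of $J$ and of those nodes for which every node $j\notin J$ of this path satisfies $f_j(t,N(j))>0$. Call $t$ *viable* if $f_i(t,V_t)\ge p_i(s^a)$ for all $i\in J$.

If no product is viable, let $s=s^a$. Otherwise fix $v\in J$ and choose a viable $t$ with the largest value of $f_v(t,V_t)$. In $s$ let $V_t$ hold $t$ and let the other nodes hold $a$. In both cases all payoffs are non-negative, $p_i(s)\ge p_i(s^a)$ for $i\in J$, and the nodes outside $J$ play best responses.

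Suppose that $(t',K)$ blocks $s$. Then $t'$ is a product, and by (K) the set $K$ contains a junction $i$. If $t'=a$, then $s^{-1}(a)\cup K\subseteq M$ by the definition of $M$. So $i$ obtains at most $p_i(s^a)$, a contradiction.

Hence $t'\neq a$. As the junction $i$ does not hold $t'$, nobody holds $t'$ in $s$. So every member of $K$ has a neighbour in $K$, and $K$ contains a cycle. It follows that $J\subseteq K\subseteq V_{t'}$. Thus $t'$ is viable and $f_v(t',V_{t'})>p_v(s)$, which contradicts the choice of $s$.

The running time is bounded as in Theorem 1. A pendant set is found by inspecting the connected components of $G-x$ for each $x$. The set $M$, and the largest $K$ for which a pair $(t,K)$ with a given $t$ blocks, are found by repeatedly deleting the nodes that violate the required inequality. $\Box$

*Proof of Theorem 10.* In a game on $(G,O)$ every rainbow ring is an $O$-ring, so 1 implies 2 by Theorem 9. Clearly 2 implies 3, and 3 implies 1 by Example 11. $\Box$

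## 5 Weakly acyclic games and paradoxes

For $O=V$ the two characterizations coincide. They then also determine where two of the paradoxes of [2] can occur. A network whose game has a Nash equilibrium is ***fragile*** if adding one product to one node can lead to a game without one. It is ***unsafe*** if removing one product from one node can do so.

**Theorem 13.** *For the social network games on $(G,V)$ the following are equivalent.*

1. *$G$ has no cycle of length at least three.*
2. *Every game has a Nash equilibrium.*
3. *Every game has a strong equilibrium.*
4. *Every game is weakly acyclic.*
5. *In every game all improvement paths are finite.*
6. *No network is fragile.*
7. *No network is unsafe.*

*Proof.* Assume 1. Then every strongly connected component is a tree with edges in both directions. Given a ring, choose $v_k\in A_{k-1}\cap A_k$ and paths from $v_k$ to $v_{k+1}$ within $A_k$. These three paths lie in one such tree and so have a common node, a contradiction. Theorem 10 now gives 3, and hence 2, 6 and 7.

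To prove 5, and hence 4, discard the edges of weight $0$. Given an infinite improvement path, take a topologically first strongly connected component in which infinitely many moves occur. From some point on, its outside neighbours do not move. Let $h_i(t)$ be the weight that $i$ then receives from the outside neighbours holding $t$, minus $\theta(i,t)$. As the component is a tree, there are $\lambda_i>0$ with $\lambda_iw_{ji}=\lambda_jw_{ij}$ on all its edges. Each further move in the component increases
$$\sum_{\{i,j\}:\ s_i=s_j}\lambda_iw_{ji}+\sum_i\lambda_ih_i(s_i),$$
where the sums range over its edges and its nodes. This is a contradiction.

Now assume that 1 fails. Example 4, with one-node spokes, gives a game without a Nash equilibrium. This refutes 2 to 5. Next, start from singleton product sets and add the missing products of this example one at a time. At some step the last Nash equilibrium disappears, which refutes 6.

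Finally, raise both thresholds of $v_1$ in the example by $0.5$. This does not affect best responses. Then give $v_1$ a new product with the threshold $0.1$. This product is a dominant strategy, and without $v_1$ the edges of positive weight form an acyclic graph. So the new game has a Nash equilibrium, and its network is unsafe. This refutes 7. $\Box$

## 6 Conclusions

We characterized the graphs on which all social network games have a Nash equilibrium, and those on which all of them have a strong equilibrium. The results cover optional product selection, obligatory product selection, and every mixture of the two in which the source nodes choose a product. They also show that additive payoffs are no better behaved in this respect than arbitrary payoffs with the join the crowd property.

Two questions remain open. We gave a polynomial time test for $O$-wheels, but not for $O$-rings. Further, our characterizations quantify over all weights and thresholds. If these are restricted, as in the coordination games without bonuses of [3, 4], then Theorems 1 and 9 still apply, but their conditions need not be necessary.
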